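\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ep}{\epsilon}
\newcommand{\epb}{\tilde{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ph}{P_{\mathrm{h}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Analytical Solution of Cumulant Evolution for Irregular LDPC Codes before the Decoder Halts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known solution of the covariance evolution gives the covariances of the residual degree counts of the peeling algorithm, at one round and for infinite block length. In this paper, we solve for their joint moment generating function at any fixed number of rounds, for irregular LDPC ensembles with bounded degrees on the erasure channel. For every block length it equals an explicit integral, up to an error controlled by the probability that the decoder has halted. From the integral we expand every joint cumulant to all orders in $1/\xi$, where $\xi$ is the number of edges. The expansion needs two conditions. The rounds are separated on the scale $\xi$ from each other and from both ends of the decoding, and density evolution predicts at least $\sqrt{\xi}\log\xi$ check nodes of degree one up to the last of them. The expansion extends to multi-edge type ensembles decoded in a fixed number of layers.
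\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes go back to Gallager \cite{Gallager}. On the binary erasure channel (BEC) they can be decoded by the \textit{peeling algorithm} (PA) of Luby et al.\ \cite{Luby}. In each round, PA uses a check node of degree one to recover and delete one variable node. What is left of the Tanner graph is called the residual graph. Luby et al.\ found the limiting means of its degree counts in closed form.

Amraoui et al.\ \cite{AMRU} showed that the fluctuations of these counts are asymptotically Gaussian. They derived differential equations for the covariances, called the \textit{covariance evolution}. Nozaki, Kasai and Sakaniwa solved these equations analytically, first for regular ensembles \cite{NKS09} and then for irregular ensembles \cite{NKS12}. To our knowledge, \cite{NKS12} is the strongest closed-form result. It is limited to second moments, to one round, and to infinite block length.

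Some further information has been obtained by other means. Dembo and Montanari \cite{DM} and Szczegot \cite{Sz} found the first correction to the halting probability for ensembles with Poisson check degrees. For several critical points, \cite{Sz} needs covariances between different rounds, and describes them by matrix differential equations. For LT codes, Maatouk and Shokrollahi \cite{MS} computed lower-order terms of the first two moments of the number of degree-one nodes.

In this paper, we remove the three limitations of \cite{NKS12} in the range where PA is unlikely to have halted. Theorem~\ref{th:finite} gives the joint moment generating function at $q$ rounds, for finite length, as an integral in $4q$ variables plus a halting error. Theorem~\ref{th:main} gives all joint cumulants to all orders in the inverse length, for rounds separated from each other and from both ends of the decoding. The leading order is the stationary value of one elementary function. The solutions in \cite{NKS09,NKS12} are the quadratic part of this value for $q=1$. Theorem~\ref{th:met} treats multi-edge type ensembles under a layered schedule.

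We do not integrate the covariance evolution. We use a factorial-moment martingale, of a kind familiar from epidemic models \cite{Picard}, and independent exponential clocks, as used for cores of random graphs in \cite{JL}. The resulting function has the Bethe form ``variable plus check minus edge'' known from annealed free energies \cite{Mori}.

\section{Peeling Algorithm and Covariance Evolution}
In this section, we fix the notation and recall the mean evolution.

Let $\lambda(y)=\sum_{k\in\mathcal L}\lambda_ky^{k-1}$ and $\rho(x)=\sum_{d\in\mathcal R}\rho_dx^{d-1}$ be degree distributions with finite supports $\mathcal L$ and $\mathcal R$. The graph has $\xi$ edges, $\xi\lambda_k/k$ variable nodes of degree $k$ and $\xi\rho_d/d$ check nodes of degree $d$. The sockets are joined by a uniformly random matching. Each variable node is erased independently with probability $\ep\in(0,1)$, and $\epb:=1-\ep$.

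PA first deletes the unerased variable nodes with their edges. In each round it picks a check node of degree one and deletes its neighbor with all its edges. If there is no such check node, PA halts and the graph no longer changes. After $t$ rounds, let $l_{k,t}$ be the number of edges at variable nodes of degree $k$, and let $r_{j,t}$ be the number of edges at check nodes of residual degree $j$. Then
\begin{equation}
r_{1,t}=\sum_k l_{k,t}-\sum_{j\ge2}r_{j,t}.\label{eq:r1}
\end{equation}
Write $B_{d,j}(x):=\binom djx^j(1-x)^{d-j}$ and
\begin{equation}
\tau(y):=\ep\sum_k\frac{\lambda_k}{k}(1-y^k),\qquad
\bar l_k(y):=\ep\lambda_ky^k,\qquad
\bar r_j(x):=\sum_d\frac{\rho_d}{d}\,jB_{d,j}(x)\quad(j\ge2).\label{eq:DE}
\end{equation}
The mean evolution of \cite{Luby} is $l_{k,t}/\xi\approx\bar l_k(y)$ and $r_{j,t}/\xi\approx\bar r_j(x)$, where $t/\xi=\tau(y)$ and $x=\ep\lambda(y)$. For $r_{1,t}/\xi$ it gives $\bar r_1(y):=x\{y-1+\rho(1-x)\}$. The covariance evolution \cite{AMRU} describes the limits of the covariances of the counts at one round, divided by $\xi$.

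We observe PA at rounds $0<t_1<\dots<t_q$, and put $t_0:=0$ and $\tau_i:=t_i/\xi$. For a complex vector $\theta=(\alpha_{i,k},\beta_{i,j})$ with maximum norm $\|\theta\|$, define
\[
O_i:=\sum_k\alpha_{i,k}l_{k,t_i}+\sum_{j\ge2}\beta_{i,j}r_{j,t_i},\qquad
M(\theta):=\E\,e^{O_1+\dots+O_q}.
\]
We set $\beta_{i,0}=\beta_{i,1}=0$. By (\ref{eq:r1}), $r_{1,t_i}$ is also of the form $O_i$. The derivatives of $\log M$ at $0$ are the joint cumulants. Let $\Ph$ be the probability that $r_{1,t}=0$ for some $t\le t_q$. We write $I_{\{\cdot\}}$ for an indicator and $(n)_s:=n(n-1)\cdots(n-s+1)$. The letters $c$ and $K$ denote positive constants that may change from line to line.

\section{Analytical Solution of Cumulant Evolution}
In this section, we state the solution and draw some consequences. The proofs of the theorems are in Section~\ref{sec:proof}.

Take $4q$ independent variables $x_i,y_i,z_i,\omega_i$, $1\le i\le q$, and put $x_0=y_0=1$ and $x_{q+1}=y_{q+1}=0$. Define
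\begin{align*}
V_k&:=\epb+\ep\sum_{h=0}^q(y_h^k-y_{h+1}^k)\exp\Bigl(k\sum_{i\le h}(\alpha_{i,k}+z_i)+\sum_{i>h}\omega_i\Bigr),\\
C_d&:=\sum_{d=j_0\ge j_1\ge\dots\ge j_q\ge0}\ \prod_{i=1}^qB_{j_{i-1},j_i}(x_i/x_{i-1})\,e^{j_i\beta_{i,j_i}},\\
S&:=\sum_{h=0}^q(x_hy_h-x_{h+1}y_{h+1})\,e^{z_1+\dots+z_h},
\end{align*}
and
\begin{equation}
\Phi(x,y,z,\omega;\theta):=\sum_k\frac{\lambda_k}{k}\log V_k+\sum_d\frac{\rho_d}{d}\log C_d-\log S-\sum_i\omega_i\tau_i.\label{eq:Phi}
\end{equation}
We also use coordinates $(v,p,u,\omega)$. With $p_{q+1}=u_{q+1}=0$, they are given by
\begin{equation}
y_i=v_1\cdots v_i,\qquad x_iy_i=u_1\cdots u_i,\qquad e^{z_i}=\frac{g_i}{g_{i-1}},\qquad
g_h:=\frac{1-p_{h+1}}{1-u_{h+1}}\prod_{i\le h}\frac{p_i}{u_i}.\label{eq:coord}
\end{equation}
In these coordinates $S=1/g_0$, and $g_0^kV_k$ is a polynomial in $g_0,\dots,g_q$. Thus
\begin{equation}
e^{\xi\Phi}=e^{-\sum_i\omega_it_i}\prod_k(g_0^kV_k)^{\xi\lambda_k/k}\prod_dC_d^{\xi\rho_d/d},\label{eq:prod}
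\end{equation}
where all powers are integer powers.

\begin{theorem}\label{th:finite}\upshape
Define the iterated integral
\begin{equation}
Z(\theta):=\frac{(\xi+2q)!}{\xi!\,(2\pi\ii)^{2q}}\int_{(0,1)^q}\!\dd v\int_{(0,1)^q}\!\dd p\oint\dd u\int\dd\omega\;
e^{\xi\Phi}\prod_{i=1}^q\frac{p_i^{2(q-i)}(1-p_i)}{v_i(1-u_i)^2}.\label{eq:Z}
\end{equation}
Here each $\omega_i$ runs up a vertical segment of length $2\pi$, and each $u_i$ runs counterclockwise over a circle about $0$ of radius less than $1$. For every block length and $\|\theta\|\le1$,
\[
|M(\theta)-Z(\theta)|\le2e^{K\xi\|\theta\|}\Ph ,
\]
where $K$ depends only on $q$ and $\max\mathcal R$.
\end{theorem}

By Cauchy's estimate on $\|\theta\|\le1/\xi$, the integral gives every joint moment of order $n$ with error $O(\xi^n\Ph)$.

For the asymptotic statement, define $\bar y_i$ by $\tau(\bar y_i)=\tau_i$, and put
\[
\bar x_i:=\ep\lambda(\bar y_i),\qquad \mu:=\min_{\bar y_q\le y\le1}\bar r_1(y).
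\]
We call $\lambda_k,\rho_d,\ep,\bar y_1,\dots,\bar y_q$ the \textit{parameters}. They may vary with $\xi$.

\begin{theorem}\label{th:main}\upshape
Fix $q$, $\mathcal L$ and $\mathcal R$. Let the parameters range over a compact set on which $\lambda_k,\rho_d>0$, $0<\ep<1$ and $1>\bar y_1>\dots>\bar y_q>0$. For $\theta$ in a fixed complex neighborhood of $0$, the function $\Phi(\cdot\,;\theta)$ has a unique stationary point near $(\bar x,\bar y,0,0)$. At this point, put
\begin{equation}
\Lambda_0(\theta):=\Phi,\qquad
\Lambda_1(\theta):=\frac12\log\frac{A^2}{\det\Phi''},\qquad
A:=S^{-2q-1}\prod_{i=1}^qx_iy_i\,e^{(2q-2i+1)z_i},\label{eq:L01}
\end{equation}
where $\Phi''$ is the Hessian in $(x,y,z,\omega)$. These are the first two of a sequence of holomorphic functions $\Lambda_0,\Lambda_1,\dots$. All of them vanish at $0$, and their Taylor coefficients are rational functions of the parameters. For every $N\ge1$ the following hold uniformly as $\xi\to\infty$.
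\begin{enumerate}
\item[(a)] If $\mu\ge\xi^{-1/2}\log\xi$, then for every multi-index $\mathbf n$,
\[
\partial^{\mathbf n}\log M(0)=\sum_{m<N}\xi^{1-m}\,\partial^{\mathbf n}\Lambda_m(0)+O(\xi^{1-N}).
\]
\item[(b)] If $\mu\ge\mu_0$ for a fixed $\mu_0>0$, then on a complex neighborhood of $0$ that does not depend on $\xi$,
\[
\log M(\theta)=\sum_{m<N}\xi^{1-m}\Lambda_m(\theta)+O(\xi^{1-N}).
\]
\end{enumerate}
\end{theorem}

For fixed $\ep$ below the density evolution threshold, $\bar r_1$ is positive on $(0,1]$, so the condition in (b) holds automatically.

\subsection{Covariance, third cumulant and tails}
Replace $\theta$ by $\vartheta\theta$ with a small scalar $\vartheta$. Write the stationary point as $(\bar x+\vartheta\dot x,\bar y+\vartheta\dot y,\vartheta z,\vartheta\omega)+O(\vartheta^2)$. Since $\Phi(x,y,0,0;0)=0$, we can expand
\[
\Phi(x,y,\vartheta z,\vartheta\omega;\vartheta\theta)=\sum_{n\ge1}\Phi_n(x,y)\frac{\vartheta^n}{n!}.
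\]
The first term is
\begin{equation}
\Phi_1=\sum_i\Bigl[\sum_k\alpha_{i,k}\bar l_k(y_i)+\sum_{j\ge2}\beta_{i,j}\bar r_j(x_i)+z_iy_i\{\ep\lambda(y_i)-x_i\}+\omega_i\{\tau(y_i)-\tau_i\}\Bigr].\label{eq:Phi1}
\end{equation}
In this and the next subsection, we evaluate at $(\bar x,\bar y)$, drop the bars on $x$ and $y$, and put $w_i:=x_iy_i$. To first order, stationarity in $x$ and $y$ means $\nabla\Phi_1=0$. This gives
\begin{equation}
z_i=\frac1{y_i}\sum_{j\ge2}\beta_{i,j}\bar r_j'(x_i),\qquad
\omega_i=\frac1{x_i}\Bigl\{\sum_k\alpha_{i,k}\bar l_k'(y_i)+\ep\lambda'(y_i)y_iz_i\Bigr\}.\label{eq:zw}
\end{equation}
The linearized equations $\partial_z\Phi=\partial_\omega\Phi=0$ then give $(\dot x,\dot y)$. An error $O(\vartheta^2)$ in a stationary point changes the value by $O(\vartheta^4)$. Hence the derivatives $\kappa_n$ of $\Lambda_0(\vartheta\theta)$ at $\vartheta=0$ begin with
\begin{equation}
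\kappa_1=\Phi_1,\qquad\kappa_2=\Phi_2,\qquad\kappa_3=\Phi_3+3\dot\Phi_2+3\ddot\Phi_1,\label{eq:k123}
\end{equation}
where a dot denotes the derivative in the direction $(\dot x,\dot y)$.

Each of $V_k$, $C_d$ and $S$ is the moment generating function of a finite distribution. So $\Phi_2$ is a combination of their variances, and its mixed term gives the covariance between two rounds.

\begin{corollary}\label{co:cov}\upshape
Assume the conditions of Theorem~\ref{th:main}(a) with $q=2$. Let $z_i,\omega_i$ be as in (\ref{eq:zw}) and let $c_{i,k}:=k(\alpha_{i,k}+z_i)$. Then
\begin{align*}
\frac{\mathrm{Cov}[O_1,O_2]}{\xi}
={}&\ep\sum_k\frac{\lambda_k}{k}\bigl\{c_{1,k}c_{2,k}y_2^k+c_{1,k}\omega_2(y_1^k-y_2^k)+\omega_1\omega_2(1-y_1^k)\bigr\}\\
&-\ep^2\sum_k\frac{\lambda_k}{k}\prod_{i=1}^2\bigl\{c_{i,k}y_i^k+\omega_i(1-y_i^k)\bigr\}-z_1z_2w_2(1-w_1)\\
&+\sum_d\frac{\rho_d}{d}\sum_{j,j'}jj'\beta_{1,j}\beta_{2,j'}B_{d,j}(x_1)\bigl\{B_{j,j'}(x_2/x_1)-B_{d,j'}(x_2)\bigr\}+O(1/\xi).
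\end{align*}
\end{corollary}

For two counts at the same round, polarization of the case $q=1$ gives the same formula with $y_1=y_2$. That is the case solved in \cite{NKS09,NKS12}.

Theorem~\ref{th:main}(b) also determines tails. We use the following case of Hwang's theorem \cite{Hwang}. Suppose that $\E e^{\vartheta Y}=e^{\xi f_0(\vartheta)+f_1(\vartheta)}(1+O(1/\xi))$ uniformly on a complex disc about $0$, where $f_0,f_1$ are fixed holomorphic functions. Put $\kappa_n=f_0^{(n)}(0)$ and suppose that $\kappa_2>0$. Then, for $1\le\gamma=o(\xi^{1/4})$,
\begin{equation}
\Prob\bigl[Y\le\xi\kappa_1-\gamma\sqrt{\xi\kappa_2}\bigr]=Q(\gamma)\exp\Bigl(-\frac{\kappa_3\gamma^3}{6\kappa_2^{3/2}\sqrt\xi}+o(1)\Bigr),\label{eq:tail}
\end{equation}
where $Q$ is the standard Gaussian tail. Therefore (\ref{eq:tail}) holds for $Y=r_{1,t}$, with $\kappa_n$ from (\ref{eq:k123}), whenever the parameters are fixed, $\mu>0$ and $\kappa_2>0$.

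\subsection{Examples for regular ensembles}
Consider the $(b,d)$-regular ensemble, and let $j,k\ge2$.

\textit{Two rounds.} Put $G_j:=-\bar r_j'$. For $O_1=r_{j,t_1}$ and $O_2=r_{k,t_2}$ we have $\omega_i=(b-1)z_i$. Corollary~\ref{co:cov} becomes
\begin{align*}
\frac{\mathrm{Cov}[r_{j,t_1},r_{k,t_2}]}{\xi}={}&\frac{b-1}{b}\,\frac{G_j(x_1)G_k(x_2)}{y_1y_2}\bigl\{(b-1)\ep\epb+\epb w_1-\ep w_2+w_1w_2\bigr\}\\
&+\bar r_j(x_1)\bigl\{kB_{j,k}(x_2/x_1)-d\,\bar r_k(x_2)\bigr\}+O(1/\xi).
\end{align*}
For $y_1=y_2$ this is the formula for $\delta^{(r_j,r_k)}$ in \cite[Theorem~1]{NKS09}.

\textit{Finite length.} Define a linear functional on polynomials in $x$ by
\[
\langle x^s\rangle:=\sum_{t+s/b<n\le\xi/b}\binom{\xi/b}{n}\ep^n\epb^{\,\xi/b-n}\,\frac{(bn-bt)_s\,(n)_t}{(\xi)_s\,(n-s/b)_t}.
\]
Differentiating Lemma~\ref{le:mart} below and using (\ref{eq:Pi}), we get, for every length,
\begin{align*}
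\E[r_{j,t}]&=\xi\langle\bar r_j\rangle+O(\xi\Ph),\\
\E[r_{j,t}r_{k,t}]&=\xi(\xi-d)\langle\bar r_j\bar r_k\rangle+I_{\{j=k\}}\,\xi j\langle\bar r_j\rangle+O(\xi^2\Ph).
\end{align*}
Under the conditions of Theorem~\ref{th:main}(b), these errors are exponentially small by (\ref{eq:halt}).

\textit{Third cumulant.} Let $d>b\ge3$, let $\ep$ be the threshold, and let $O_1=r_{1,t}$. Let $y$ decrease to the largest zero $y^*$ of $\bar r_1$. In this limit $\bar r_1=\bar r_1'=0$, and we find
\[
z=-\frac b{b-1},\qquad\omega=0,\qquad\dot x=x(\ep-w),\qquad\dot y=\frac{y(\ep-w)}{b-1}.
\]
Then $\kappa_2=w(y-x)/(b-1)$, as in \cite{NKS09}. The three terms of $\kappa_3$ are
\begin{align*}
\Phi_3&=z^2w(1-w)(1-2w)-w-3(d-1)x^2-(d-1)(d-2)x^3+3dw\{w+(d-1)x^2\}-2d^2w^3,\\
\dot\Phi_2&=(\ep-w)\{2(d-1)x^2-zw(1-2dw)-z^2w(1-2w)\},\\
\ddot\Phi_1&=\frac{(\ep-w)^2w}{b-1}\Bigl\{\frac{(d-2)x}{1-x}-\frac{b-2}{b-1}\Bigr\}.
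\end{align*}
For the $(3,6)$-regular ensemble, $\ep\approx0.42944$ and $y^*\approx0.77895$ give $\kappa_2\approx0.0526$ and $\kappa_3\approx0.0150$. So for fixed $y$ slightly above $y^*$, (\ref{eq:tail}) shows that the Gaussian approximation overestimates the lower tail of $r_{1,t}$ by an unbounded factor when $\xi^{1/6}\ll\gamma\ll\xi^{1/4}$.

\subsection{Proof of the theorems}\label{sec:proof}
Steps 1 and 2 prove Theorem~\ref{th:finite}. Steps 3 to 6 prove Theorem~\ref{th:main}. In those steps all constants are uniform on the compact set of parameters.

\subsubsection{Averaging over the check nodes}
We expose the matching during the decoding. The check socket picked in a round is matched to a uniform unmatched variable socket. Hence, given the past, the next variable node is drawn from the remaining ones with probability proportional to its degree. This rule does not involve the check nodes. So we may draw in advance the erasure pattern and a complete order of the erased nodes. Denote these data by $\mathcal O$.

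In Steps 1 and 2, $l_{k,t}$ and $m_t:=\sum_kl_{k,t}$ are computed from $\mathcal O$ by deleting the first $t$ erased nodes, or all of them if there are fewer. They agree with PA until it halts. Put
\[
E_0:=\xi,\qquad E_i:=m_{t_i}\ \ (1\le i\le q),\qquad E_{q+1}:=0,\qquad\alpha\cdot l:=\sum_{i,k}\alpha_{i,k}l_{k,t_i}.
\]

Delete the edges one at a time. The deletion made when $m$ edges are left is called \textit{level} $m$. \textit{Stage} $i$ consists of the levels $E_i<m\le E_{i-1}$. The levels $m_0,m_1,\dots$ are \textit{forced}: they take the socket of a check node of degree one. All other levels, including those of the unerased nodes, are \textit{free}: given $\mathcal O$ and the past, they take a uniform one of the $m$ remaining check sockets. For an integer $s\ge0$, define
\[
\Pi_i(s,m):=I_{\{s<E_i\}}\prod_{E_i<m'\le m,\ m'\text{ free}}\Bigl(1-\frac s{m'}\Bigr)\in[0,1],\qquad\Pi_i(s):=\Pi_i(s,E_{i-1}).
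\]

Define polynomials in $\zeta_i,\dots,\zeta_q$ by $P_d^{(q+1)}:=1$ and
\[
P_d^{(i)}:=\sum_{j=0}^dB_{d,j}(\zeta_i)\,e^{j\beta_{i,j}}P_j^{(i+1)}.
\]
At $\zeta_i=x_i/x_{i-1}$ we have $P_d^{(1)}=C_d$. Since $\zeta B_{d,j}'(\zeta)=d\{B_{d,j}(\zeta)-B_{d-1,j}(\zeta)\}$, we also have
\begin{equation}
P_0^{(i)}=P_1^{(i)}=1,\qquad
\zeta_i\frac{\partial P_d^{(i)}}{\partial\zeta_i}=d\bigl(P_d^{(i)}-P_{d-1}^{(i)}\bigr),\qquad
P_d^{(i)}\big|_{\zeta_i=1}=e^{d\beta_{i,d}}P_d^{(i+1)}.\label{eq:P}
\end{equation}
For a polynomial $f=\sum_{\mathbf s}f_{\mathbf s}\zeta^{\mathbf s}$ and $R\ge1$, let $\|f\|_R:=\sum_{\mathbf s}|f_{\mathbf s}|R^{|\mathbf s|}$, where $|\mathbf s|=\sum_is_i$. This norm is submultiplicative, and $P_d^{(i)}=1$ when $\theta=0$. Hence any product $f$ of at most $\xi$ of these polynomials satisfies
\begin{equation}
\|f\|_R\le e^{K_R\xi\|\theta\|}\qquad(\|\theta\|\le1).\label{eq:norm}
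\end{equation}

\begin{lemma}\label{le:mart}\upshape
Let $F:=\prod_d(P_d^{(1)})^{\xi\rho_d/d}$ and $J_{\mathbf s}:=\E[e^{\alpha\cdot l}\prod_i\Pi_i(s_i)]$. For $\|\theta\|\le1$,
\[
\Bigl|M(\theta)-\sum_{\mathbf s}F_{\mathbf s}J_{\mathbf s}\Bigr|\le2e^{K\xi\|\theta\|}\Ph .
\]
\end{lemma}
\begin{proof}
Condition on $\mathcal O$. If $E_q=0$, then $\Pi_q=0$ and the event defining $\Ph$ occurs. So assume $E_q>0$.

When $m$ edges are left in stage $i$, where $E_i\le m\le E_{i-1}$, let $f$ be the product of $P_d^{(i)}$ over all check nodes, with $d$ the current degree of the node. Put
\[
W:=\exp\Bigl(\sum_{i'<i}\sum_j\beta_{i',j}r_{j,t_{i'}}\Bigr)\sum_{\mathbf s}f_{\mathbf s}\,\Pi_i(s_i,m)\prod_{i'>i}\Pi_{i'}(s_{i'}).
\]
A forced level changes neither $f$ nor $\Pi_i$, since $P_0^{(i)}=P_1^{(i)}$. A free level hits a given check node of degree $d$ with probability $d/m$. By (\ref{eq:P}), the conditional mean of the new $f$ is $f-m^{-1}\zeta_i\,\partial f/\partial\zeta_i$. Thus $f_{\mathbf s}$ is multiplied in mean by $1-s_i/m$, which is the factor that $\Pi_i$ loses.

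At the end of stage $i$, the degree of $f$ in $\zeta_i$ is at most $E_i-r_{1,t_i}$. If $r_{1,t_i}\ge1$, the indicator in $\Pi_i$ removes no term, and the sum over $s_i$ sets $\zeta_i=1$. By (\ref{eq:P}), the last value of $W$ in stage $i$ then equals its first value in stage $i+1$. For $i=q$ it equals $\exp(\sum_{i,j}\beta_{i,j}r_{j,t_i})$.

Therefore $W$, stopped at the first $t\le t_q$ with $r_{1,t}=0$, is a martingale. It starts at $\sum_{\mathbf s}F_{\mathbf s}\prod_i\Pi_i(s_i)$. If there is no such $t$, the final value of $e^{\alpha\cdot l}W$ is $e^{O_1+\dots+O_q}$. Otherwise both have modulus at most $e^{K\xi\|\theta\|}$, by (\ref{eq:norm}) with $R=1$. Taking expectations proves the lemma.
\end{proof}

\subsubsection{Averaging over the variable nodes}
We show that $\sum_{\mathbf s}F_{\mathbf s}J_{\mathbf s}=Z(\theta)$. For $s<E_i$, the product of $1-s/m$ over all levels of stage $i$ is $(E_i)_s/(E_{i-1})_s$. Dividing out the forced levels gives
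\begin{equation}
\Pi_i(s)=\frac{(E_i)_s}{(E_{i-1})_s}\prod_{t_{i-1}\le t<t_i}\frac{m_t}{m_t-s}.\label{eq:Pi}
\end{equation}

Partition the variable nodes into the unerased set $\mathcal A_0$, the sets $\mathcal A_i$ of erased nodes deleted in stage $i$, and the rest $\mathcal A_{q+1}$. The partition determines all $E_i$ and $\alpha\cdot l$. A remaining node $\nu$ of degree $k_\nu$ is deleted in round $t+1$ with probability $k_\nu/m_t$. The last product in (\ref{eq:Pi}) turns this into $k_\nu/(m_t-s_i)$. Summing over the orders $\nu_1,\dots,\nu_n$ of $\mathcal A_i$, we have
\begin{equation}
\sum_{\text{orders}}\ \prod_{h=1}^n\frac{k_{\nu_h}}{E_i-s_i+k_{\nu_h}+\dots+k_{\nu_n}}
=(E_i-s_i)\int_0^1v_i^{E_i-s_i-1}\prod_{\nu\in\mathcal A_i}(1-v_i^{k_\nu})\,\dd v_i.\label{eq:clock}
\end{equation}
Indeed, both sides are the probability that independent exponential clocks of rates $k_\nu$ all ring before a further clock of rate $E_i-s_i$.

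Let $\Prob_y$ be the law that independently puts each node of degree $k$ in $\mathcal A_0$ with probability $\epb$, and in $\mathcal A_{h+1}$ with probability $\ep(y_h^k-y_{h+1}^k)$ for $0\le h\le q$. With $y_i=v_1\cdots v_i$, a partition has probability
\begin{equation}
\epb^{\,|\mathcal A_0|}\ep^{|\mathcal A_1|+\dots+|\mathcal A_{q+1}|}\prod_{i=1}^q\Bigl\{v_i^{E_i}\prod_{\nu\in\mathcal A_i}(1-v_i^{k_\nu})\Bigr\}.\label{eq:part}
\end{equation}
Let $D_i:=|\mathcal A_1|+\dots+|\mathcal A_i|$, and let $\mathcal D$ be the event that $D_i=t_i$ for all $i$. Equations (\ref{eq:Pi})--(\ref{eq:part}) give
\begin{equation}
J_{\mathbf s}=\int_{(0,1)^q}\E_y\Bigl[I_{\mathcal D}\,e^{\alpha\cdot l}\prod_iT_i\,v_i^{-s_i-1}\Bigr]\dd v,\label{eq:J}
\end{equation}
where $T_i:=(E_i-s_i)(E_i)_{s_i}/(E_{i-1})_{s_i}$ if $s_i<E_i$, and $T_i:=0$ otherwise. Note that $0\le T_i\le\xi$.

We insert three identities into (\ref{eq:J}):
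\begin{align}
T_i&=\frac{E_i!\,(E_{i-1}-E_i+1)!}{E_{i-1}!}\,\frac1{2\pi\ii}\oint\frac{u_i^{s_i-E_i}\,\dd u_i}{(1-u_i)^{E_{i-1}-E_i+2}},\label{eq:u}\\
\prod_i\frac{E_i!\,(E_{i-1}-E_i+1)!}{E_{i-1}!}&=\frac{(\xi+2q)!}{\xi!}\prod_i\int_0^1p_i^{E_i+2(q-i)}(1-p_i)^{E_{i-1}-E_i+1}\,\dd p_i,\label{eq:p}\\
I_{\mathcal D}&=\prod_i\frac1{2\pi\ii}\int e^{\omega_i(D_i-t_i)}\,\dd\omega_i.\notag
\end{align}
In (\ref{eq:u}) the residue is $\binom{E_{i-1}-s_i}{E_i-s_i-1}$ if $s_i<E_i$, and $0$ otherwise. In (\ref{eq:p}) the beta integrals telescope.

After the insertion, the factors that depend on the partition are
\begin{equation}
e^{\alpha\cdot l+\sum_i\omega_iD_i}\prod_{h=0}^qg_h^{E_h-E_{h+1}}.\label{eq:weight}
\end{equation}
This is a product over the variable nodes, and its $\Prob_y$-mean is $\prod_k(g_0^kV_k)^{\xi\lambda_k/k}$. The factors that depend on $\mathbf s$ are $\prod_i(u_i/v_i)^{s_i}$. Since $u_i/v_i=x_i/x_{i-1}$, their finite sum against $F_{\mathbf s}$ is $\prod_dC_d^{\xi\rho_d/d}$. By (\ref{eq:prod}) we obtain (\ref{eq:Z}). Together with Lemma~\ref{le:mart}, this proves Theorem~\ref{th:finite}.

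\subsubsection{Bound for $\Ph$}
We show that, if $\mu>0$,
\begin{equation}
\Ph\le Ke^{-c\xi\mu^2}.\label{eq:halt}
\end{equation}
This is the standard differential equation method \cite{Wormald,Warnke}. The counts at round $0$ have means $\xi\bar l_k(1)+O(1)$ and $\xi\bar r_j(\ep)+O(1)$. They change by $O(1)$ if one erasure indicator is flipped or two edges are switched. A round that starts with $m$ edges changes $l_k$ and $r_j$, $j\ge2$, by $O(1)$. The conditional means of these changes are
\[
-\frac{kl_k}{m}\qquad\text{and}\qquad\frac{j(r_{j+1}-r_j)}{m^2}\sum_k(k-1)l_k+O(1/m).
\]
The main terms are Lipschitz functions of the normalized counts while $m/\xi\ge\bar x_q\bar y_q/2$.

The functions (\ref{eq:DE}) solve the corresponding differential equations. Indeed, along them $m/\xi=xy$. A variable socket is selected at rate $1/(xy)=-\dd\log y/\dd\tau$. A check socket is taken by a free level at rate $-\dd\log(xy)/\dd\tau-1/(xy)=-\dd\log x/\dd\tau$.

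Apply Azuma's inequality to the initial counts, and its maximal form to the martingale parts of the increments. Then apply Gronwall's lemma. For any fixed small $c'>0$, outside an event of probability $Ke^{-c\xi\mu^2}$, the normalized counts stay within $c'\mu$ of (\ref{eq:DE}) until round $t_q$ or until PA halts. By (\ref{eq:r1}), $r_{1,t}\ge\xi\mu/2$ in all these rounds, including the last. This proves (\ref{eq:halt}).

\subsubsection{Restriction of the $v$-integral}
Put $\bar v_i:=\bar y_i/\bar y_{i-1}$, where $\bar x_0=\bar y_0=1$, and
\[
\Delta:=\Bigl(\sum_i\{\tau(y_i)-\tau_i\}^2\Bigr)^{1/2}.
\]
The map $v\mapsto(\tau(y_i))_i$ is triangular, and its diagonal derivatives are negative on $(0,1]^q$. So $\Delta$ vanishes on $[0,1]^q$ only at $\bar v$. Moreover, $\Delta\ge c|v-\bar v|$ on a small closed ball $U\subset(0,1)^q$ about $\bar v$.

Under $\Prob_y$, $D_i$ is a sum of at most $\xi$ independent indicators, and its mean is $\xi\tau(y_i)$. By Hoeffding's inequality there is $c_1>0$ such that $\Prob_y[\mathcal D]\le e^{-2c_1\xi}$ for $v\notin U$.

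It remains to control the factors $v_i^{-s_i-1}$. Choose $v_*>0$ smaller than all coordinates of points of $U$, with $1-v_*\ge e^{-c_1}$. For $v\notin U$, put $v_i':=\max(v_i,v_*)$. Then $v'\notin U$. A partition that contributes to (\ref{eq:J}) has $E_i-s_i-1\ge0$. Thus
\[
v_i^{E_i-s_i-1}\le(v_i')^{E_i-s_i-1},\qquad1-v_i^k\le\frac{1-(v_i')^k}{1-v_*}.
\]
By (\ref{eq:part}), the integrand of (\ref{eq:J}) at $v$ has modulus at most
\[
\xi^qe^{q\xi\|\theta\|}v_*^{-|\mathbf s|-q}(1-v_*)^{-\xi}\,\Prob_{y'}[\mathcal D]\le\xi^qe^{q\xi\|\theta\|}v_*^{-|\mathbf s|-q}e^{-c_1\xi}.
\]
Sum this against $|F_{\mathbf s}|$ and use (\ref{eq:norm}) with $R=1/v_*$. For small $\|\theta\|$, restricting $v$ to $U$ changes $Z$ by $O(e^{-c\xi})$.

\subsubsection{Choice of the contours}
By Cauchy's theorem, the contours of $u$ and $\omega$ may depend on $v$ and $p$. Put $\bar p_i:=\bar x_i\bar y_i/(\bar x_{i-1}\bar y_{i-1})\in(0,1)$. For a small constant $\eta>0$, take
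\[
u_i=\{(1-\eta^2)p_i+\eta^2\bar p_i\}e^{\ii\phi_i},\qquad\omega_i=\eta\{\tau_i-\tau(y_i)\}+\ii\psi_i.
\]
Write $\sigma:=(v,p,\phi,\psi)$, $\bar\sigma:=(\bar v,\bar p,0,0)$ and $\Gamma:=U\times[0,1]^q\times[-\pi,\pi]^{2q}$. Then
\begin{equation}
Z(\theta)=\frac{(\xi+2q)!}{\xi!\,(2\pi)^{2q}}\int_\Gamma e^{\xi\Phi}\tilde A\,\dd\sigma+O(e^{-c\xi}),\qquad
\tilde A:=\prod_i\frac{p_i^{2(q-i)}(1-p_i)u_i}{v_i(1-u_i)^2}.\label{eq:Gamma}
\end{equation}
On $\Gamma$, each $|u_i|$ is bounded away from $0$ and $1$. So $\tilde A$ is bounded. By (\ref{eq:prod}), $\Psi(\sigma,\theta):=|e^{\xi\Phi}|^{1/\xi}$ is a continuous function of $\sigma$, $\theta$ and the parameters.

\begin{lemma}\label{le:contour}\upshape
If $\eta$ is small enough, then $\Psi(\sigma,0)\le e^{-c|\sigma-\bar\sigma|^2}$ on $\Gamma$.
\end{lemma}
\begin{proof}
At $\theta=0$ we have $C_d=1$. First let $\phi=\psi=0$. The numbers $\varpi_h:=p_1\cdots p_h(1-p_{h+1})$, $0\le h\le q$, form a probability vector. Let $\bar\varpi_h>0$ be their values at $\bar p$, and put
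\[
H^2:=\sum_h(\sqrt{\varpi_h}-\sqrt{\bar\varpi_h})^2,\qquad\ell_h:=2\bigl(\sqrt{\varpi_h/\bar\varpi_h}-1\bigr).
\]
Then $\sum_h\bar\varpi_h\ell_h=-H^2$ and $|\ell_h|\le KH$. Also $H\ge c|p-\bar p|$, because $H$ vanishes only at $\bar p$ and $p\mapsto\varpi$ has a smooth local inverse there.

The weighted inequality of arithmetic and geometric means gives $p_i/u_i\le(p_i/\bar p_i)^{\eta^2}$, and the same bound for the complements. Therefore
\[
g_h\le(\varpi_h/\bar\varpi_h)^{\eta^2}\le e^{\eta^2\ell_h}.
\]
By (\ref{eq:weight}),
\[
\Psi^\xi\le\E_y\exp\Bigl\{\sum_i\omega_i(D_i-t_i)+\eta^2\sum_h\ell_h(E_h-E_{h+1})\Bigr\}.
\]
Apart from a constant, the exponent is a sum of at most $\xi$ independent terms of size $O(\eta\Delta+\eta^2H)$. We also have $\E_y[E_h-E_{h+1}]=\xi\{\bar\varpi_h+O(\Delta)\}$. Hoeffding's lemma gives
\[
\log\Psi\le-\eta\Delta^2-\eta^2H^2+K(\eta^2\Delta H+\eta^2\Delta^2+\eta^4H^2),
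\]
with $K$ independent of $\eta$. Since $K\Delta H\le(H^2+K^2\Delta^2)/2$, a small $\eta$ makes this at most $-c(|v-\bar v|^2+|p-\bar p|^2)$. We fix such an $\eta$.

Now let $\phi$ and $\psi$ be arbitrary. The triangle inequality in $g_0^kV_k$ and the bound $|1-u_i|\ge1-|u_i|$ show that the phases do not increase $\Psi$. Since $\Gamma$ is bounded, it remains to treat $(v,p)$ near $(\bar v,\bar p)$. There the moduli of the terms of $g_0^kV_k$ are bounded below, and both inequalities give a gain in $\log\Psi$:
\begin{itemize}
\item Each factor $1/(1-u_i)$ occurs in some term, and $|1-u_i|\ge(1-|u_i|)(1+c\phi_i^2)$. This gains $c|\phi|^2$.
\item The argument of the $h$th term differs from that of $\epb g_0^k$ by $\psi_{h+1}+\dots+\psi_q+O(|\phi|)$. The triangle inequality gains $c$ times the squared distance of this angle from $2\pi\mathbb Z$.
\end{itemize}
Each $\psi_i\in[-\pi,\pi]$ is a difference of two consecutive such sums. So the total gain is at least $c(|\phi|^2+|\psi|^2)$.
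\end{proof}

\subsubsection{Evaluation at the stationary point}
Near $\bar\sigma$, the map $\sigma\mapsto(x,y,z,\omega)$ is a holomorphic change of coordinates. It sends $\bar\sigma$ to $(\bar x,\bar y,0,0)$. By (\ref{eq:Phi1}), this point is stationary for $\theta=0$, with value $0$. By Lemma~\ref{le:contour}, the Hessian of $\Phi$ in $\sigma$ has negative definite real part there, and hence on a complex neighborhood. In particular it is invertible. The implicit function theorem gives a unique nearby stationary point $\sigma(\theta)=\bar\sigma+O(\|\theta\|)$, holomorphic in $\theta$.

Fix a small real cube about $\bar\sigma$, and then take $\|\theta\|$ small. By Lemma~\ref{le:contour} and continuity, the part of (\ref{eq:Gamma}) outside the cube is $O(e^{-c\xi})$. Translate the cube by $\sigma(\theta)-\bar\sigma$. By Stokes' theorem, the integral changes by an integral over the surface swept by the boundary. This surface lies within $O(\|\theta\|)$ of the original boundary, so it also contributes $O(e^{-c\xi})$. Since $\Lambda_0=O(\|\theta\|)$, these errors are exponentially small relative to $e^{\xi\Lambda_0}$.

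On the translated cube, Taylor's formula gives $\operatorname{Re}(\Phi-\Lambda_0)\le-c|\sigma-\sigma(\theta)|^2$. So Laplace's method applies. We discard the region $|\sigma-\sigma(\theta)|>\xi^{-2/5}$, rescale by $\sqrt\xi$, and integrate the Taylor expansion against the Gaussian factor. The odd terms vanish, and we obtain
\begin{equation}
Z(\theta)=e^{\xi\Lambda_0(\theta)}\Bigl\{\sum_{m<N}Z_m(\theta)\xi^{-m}+O(\xi^{-N})\Bigr\}\label{eq:exp}
\end{equation}
uniformly for small complex $\theta$. The $Z_m$ are holomorphic, and $Z_0^2=\tilde A^2/\det\partial_\sigma^2\Phi\ne0$, evaluated at $\sigma(\theta)$. We take $\sum_m\xi^{1-m}\Lambda_m$ to be the resulting expansion of $\log\{Z(\theta)/Z(0)\}$.

We check that this $\Lambda_1$ is the one in (\ref{eq:L01}). The change (\ref{eq:coord}) is triangular. Its Jacobians are given by
\[
\prod_i\frac{\dd v_i}{v_i}=\prod_i\frac{\dd y_i}{y_i},\qquad
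\prod_i\frac{\dd u_i}{u_i}=\prod_i\frac{\dd x_i}{x_i},\qquad
\prod_i\dd p_i=\prod_ip_i(1-p_i)\,\dd z_i,
\]
where $y$ is fixed in the second identity and $u$ in the third. Hence
\[
\tilde A\,\dd\sigma=\pm\,g_q\prod_{h<q}g_h^2\prod_ix_iy_i\;\dd x\,\dd y\,\dd z\,\dd\omega.
\]
Since $g_h=e^{z_1+\dots+z_h}/S$, the density on the right is $\pm A$. Thus $Z_0^2=A^2/\det\Phi''$. At $\theta=0$, the $(x,y)$ block of $\Phi''$ vanishes. By (\ref{eq:Phi1}), the mixed block has determinant $\pm\prod_i\bar x_i\bar y_i=\pm A$. So $Z_0(0)^2=1$, which gives (\ref{eq:L01}).

Next, Gaussian integration makes $Z_m/Z_0$ a polynomial in the entries of the inverse Hessian and in derivatives of positive order of $\Phi$ and $\log\tilde A$ at $\sigma(\theta)$. At $(\bar\sigma,0)$, all such derivatives in $\sigma$ and $\theta$ are rational in the parameters. By implicit differentiation, so are the Taylor coefficients of $\sigma(\theta)$. Hence so are those of every $\Lambda_m$.

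Finally, (\ref{eq:exp}) gives $|Z(\theta)|\ge ce^{-K\xi\|\theta\|}$ for large $\xi$. Theorem~\ref{th:finite} gives $Z(0)=1+O(\Ph)$. Using Theorem~\ref{th:finite} again, with (\ref{eq:halt}), we get
\[
\log M(\theta)=\log\frac{Z(\theta)}{Z(0)}+O\bigl(e^{K\xi\|\theta\|-c\xi\mu^2}\bigr)
\]
on any small polydisc about $0$ on which the error term tends to $0$. If $\mu\ge\mu_0$, the error is exponentially small on a fixed polydisc. This proves (b).

If $\mu\ge\xi^{-1/2}\log\xi$, the error is $O(e^{-c\log^2\xi})$ on $\|\theta\|\le1/\xi$. By Cauchy's estimate, each of its derivatives at $0$ is smaller than any power of $1/\xi$. The expansion of $\log\{Z(\theta)/Z(0)\}$ holds on a fixed polydisc, so it can be differentiated term by term. This proves (a), and completes the proof of Theorem~\ref{th:main}.

\section{Extension to Multi-Edge Type Ensembles}
In this section, we consider ensembles with several edge types, such as protograph ensembles. Their mean evolution is studied in \cite{HW}. For spatially coupled ensembles, the covariance evolution is integrated numerically in \cite{OU}. There PA picks uniformly among all check nodes of degree one. We do not solve that schedule. We solve the \textit{layered} schedule: fix types $a_1,\dots,a_q$, and in rounds $t_{i-1}+1,\dots,t_i$ use only degree-one check nodes whose edge has type $a_i$. PA halts if there is none.

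There are $\gamma_a\xi>0$ edges of type $a$. The sockets are matched uniformly and independently within each type. The degrees $k,d,j$ are now vectors indexed by type, and $|k|$ is the sum of the coordinates. There are $\xi\lambda_k/|k|$ variable nodes of degree $k$ and $\xi\rho_d/|d|$ check nodes of degree $d$. The counts $l_k$ and $r_j$ are defined as before, and $\beta_{i,j}=0$ for $|j|\le1$.

The variables $x_i,y_i,z_i$ are also vectors. We put $y^k:=\prod_ay_a^{k_a}$ and $B_{d,j}(x):=\prod_aB_{d_a,j_a}(x_a)$, and take ratios coordinatewise. The vector $y_i$ is obtained from $y_{i-1}$ by multiplying coordinate $a_i$ by a scalar $v_i$. Call a pair $(i,a)$ \textit{idle} if $i\ge2$ and no variable node has edges of both types $a$ and $a_i$. Call it \textit{active} otherwise. For an idle pair we fix $x_{i,a}=x_{i-1,a}$ and $z_{i,a}=0$.

In $V_k$, replace $k(\alpha_{i,k}+z_i)$ by $|k|\alpha_{i,k}+k\cdot z_i$. In $C_d$, replace $j_i\beta_{i,j_i}$ by $|j_i|\beta_{i,j_i}$. Let $S_a$ be $S$ formed from the coordinates of type $a$. Define
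\begin{equation}
\Phi:=\sum_k\frac{\lambda_k}{|k|}\log V_k+\sum_d\frac{\rho_d}{|d|}\log C_d-\sum_a\gamma_a\log S_a-\sum_i\omega_i\tau_i.\label{eq:PhiMET}
\end{equation}
Its free variables are $v_i$, $\omega_i$, and $x_{i,a},z_{i,a}$ for the active pairs.

In (\ref{eq:DE}), replace the scalar factors $k,d,j$ by $|k|,|d|,|j|$. The relation $x=\ep\lambda(y)$ becomes $x_a=-\gamma_a^{-1}\partial\tau/\partial y_a$. Together with $\tau(\bar y_i)=\tau_i$, this defines $\bar v_i$, $\bar y_i$ and $\bar x_i$. Let $\mu$ be the minimum of
\[
\gamma_{a}x_{a}y_{a}-\sum_{|j|\ge2}\frac{j_{a}}{|j|}\,\bar r_j(x),\qquad a=a_i,
\]
over all $i$ and all $y$ on the segment from $\bar y_{i-1}$ to $\bar y_i$.

\begin{theorem}\label{th:met}\upshape
Fix the types $a_1,\dots,a_q$ and the finite sets of degrees. Let the parameters range over a compact set on which $\lambda_k,\rho_d>0$, $0<\ep<1$ and $0<\bar v_i<1$. For the layered schedule, all assertions of Theorem~\ref{th:main}, except the explicit formula for $\Lambda_1$, hold with $\Phi$ given by (\ref{eq:PhiMET}).
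\end{theorem}
\begin{proof}
We go through the steps of Section~\ref{sec:proof}. Let $E_{i,a}$ count the edges of type $a$ after stage $i$, with $E_{0,a}=\gamma_a\xi$. Put $\chi_{i,a}:=I_{\{a=a_i\}}$. Now $\Ph$ is the probability that, for some $i$ and some $t_{i-1}\le t\le t_i$, there is no degree-one check node of type $a_i$.

\textit{Step 1.} Count the levels separately for each type. An idle pair has no levels, and we set $\zeta_{i,a}=1$ for it. Let $\Pi_i$ be the product of $1-s_{i,a}/m$ over the free levels $m$ of all active types $a$ in stage $i$, restricted to $s_{i,a}\le E_{i,a}-\chi_{i,a}$. We have $P_d^{(i)}=1$ for $|d|\le1$, and the derivative identity in (\ref{eq:P}) holds in each coordinate. Outside the event defining $\Ph$, the degree of $f$ in $\zeta_{i,a}$ at the end of stage $i$ is at most $E_{i,a}-\chi_{i,a}$. So the same martingale proves Lemma~\ref{le:mart}.

\textit{Step 2.} In stage $i$, nodes are drawn in proportion to their degree of type $a_i$. So (\ref{eq:clock}) and (\ref{eq:part}) hold with these degrees and with $E_{i,a_i}$ and $s_{i,a_i}$. Fix a type $a$, renumber its active stages $1,2,\dots$, and drop the index $a$. The factor of $T_i$ that belongs to this type is $(E_i-s_i)^{\chi_i}(E_i)_{s_i}/(E_{i-1})_{s_i}$ if $s_i\le E_i-\chi_i$, and $0$ otherwise. It equals
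\[
\frac{E_i!\,(E_{i-1}-E_i+\chi_i)!}{E_{i-1}!}\,\frac1{2\pi\ii}\oint\frac{u_i^{s_i-E_i-1+\chi_i}\,\dd u_i}{(1-u_i)^{E_{i-1}-E_i+1+\chi_i}}.
\]
With $n_i:=\sum_{i'>i}(1+\chi_{i'})$, the product of the factorial ratios is
\[
\frac{(E_0+n_0)!}{E_0!}\prod_i\int_0^1p_i^{E_i+n_i}(1-p_i)^{E_{i-1}-E_i+\chi_i}\,\dd p_i.
\]
We use these in place of (\ref{eq:u}) and (\ref{eq:p}), and define $x$, $z$ and $g$ by (\ref{eq:coord}) type by type. Then $Z$ is an integral of $e^{\xi\Phi}$ in $2(q+q')$ variables, where $q'$ is the number of active pairs. The prefactor is a polynomial in $\xi$ of degree $q+q'$. The remaining factor is a fixed rational function, bounded on the contours of Step~5 and nonzero at $\bar\sigma$.

\textit{Step 3.} The same computation gives the rates $-\dd\log y_a/\dd\tau$ and $-\dd\log x_a/\dd\tau$ for sockets of type $a$. Applying the argument stage by stage gives (\ref{eq:halt}).

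\textit{Steps 4 and 5.} The map $v\mapsto(\tau(y_i))_i$ is still triangular with negative diagonal derivatives, so Step~4 is unchanged. Every active pair has $0<\bar p_{i,a}<1$. In Lemma~\ref{le:contour}, form $H_a$ for each type and use $H^2:=\sum_a\gamma_aH_a^2$. Some terms of $V_k$ now vanish identically. However, by the definition of an active pair, each $1/(1-u_{i,a})$ occurs in a nonvanishing term for some $k$. Each $\omega_{h+1}+\dots+\omega_q$ occurs in a nonvanishing term for any $k$ with $k_{a_{h+1}}>0$. These are the only terms needed for the two gains.

\textit{Step 6.} At $\theta=0$ and $z=\omega=0$, we have $\Phi=0$, $\partial\Phi/\partial\omega_i=\tau(y_i)-\tau_i$ and
\[
\frac{\partial\Phi}{\partial z_{i,a}}=-y_{i,a}\Bigl\{\frac{\partial\tau}{\partial y_a}(y_i)+\gamma_ax_{i,a}\Bigr\}.
\]
So $\bar\sigma$ is stationary. The rest of Step~6 applies as written, omitting the identification of $A$.
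\end{proof}

\section{Conclusion and Future Work}
We have expressed the joint moment generating function of the residual degree counts of irregular LDPC ensembles by one integral, up to a halting error. For separated rounds away from both ends of the decoding, it gives all joint cumulants to all orders in $1/\xi$, provided that $\mu\ge\xi^{-1/2}\log\xi$. The known solutions of the covariance evolution are the leading term of the second cumulants at a single round.

Two cases are left for future work. One is the critical window, where $\mu$ is of order $\xi^{-1/2}$ and halting cannot be neglected. The other is the uniform schedule for multi-edge type ensembles.

\end{document}
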